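# Unsplittable Flow on Two Identical Lines Is APX-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bansal, Chakrabarti, Epstein and Schieber gave a quasi-PTAS for the Unsplittable Flow Problem on a line, under the hypothesis that capacities and resource requirements are quasi-polynomially bounded. Later work removed the hypothesis and obtained a PTAS. We show that these improvements stop at one line.

Suppose that $k$ copies of the line are available, and that each accepted demand is routed on one of them. For every fixed $k$, a quasi-PTAS still exists under the original hypothesis. Without the hypothesis, the problem is APX-hard for every fixed $k\ge2$, even if all edges of all copies have the same capacity.

The reduction starts from independent set in graphs whose edges are given by a constant number of increasing maps. We prove that this problem is APX-hard by constructing a PCP with suitably ordered queries.

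**Keywords:** unsplittable flow, resource allocation, hardness of approximation, monotone expanders

## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

An instance of the unsplittable flow problem (UFP) on a line consists of a path with edge capacities and $n$ demands. Demand $i$ has an interval of the path, a resource requirement $\rho_i$ and a profit $w_i$. A set of demands is feasible if, on each edge, the requirements of its members spanning that edge sum to at most the capacity. All data are positive integers, and $L$ denotes an upper bound on the capacities and requirements.

In *$k$-UFP* there are $k$ copies of the path, called *lines*, each with its own capacities. A solution gives each line a feasible set of demands, and no demand may be used twice. The objective is the total profit. An instance is *uniform* if every edge of every line has the same capacity.

If the path represents time, uniform $k$-UFP is the problem of admitting jobs with fixed start and finish times to $k$ identical servers, without migration. It generalizes both Multiple Knapsack with identical bins and interval scheduling on $k$ machines.

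### 1.2 Background and Prior Work

Bansal, Chakrabarti, Epstein and Schieber [6] obtained a quasi-PTAS for 1-UFP when $L\le 2^{\mathrm{polylog}(n)}$. Batra et al. [7] showed that the bound on $L$ is unnecessary. Grandoni, Mömke and Wiese [17] then gave a PTAS for arbitrary $L$. Wiese [20] had shown that an efficient PTAS would imply FPT = W[1].

The two special cases mentioned above are also tractable. Multiple Knapsack has a PTAS for any number of bins [12], and weighted interval scheduling on identical machines is solvable in polynomial time [2].

The closest hardness results allow a demand an unbounded number of placements. Kar, Khan and Wiese [18] ruled out an asymptotic PTAS for packing all demands into the fewest copies of a uniform line. Armbruster et al. [3] proved APX-hardness when demands may slide within time windows. Both reductions use polynomially bounded numbers. We know of no earlier result that excludes a PTAS for $k$-UFP for any fixed $k$.

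### 1.3 Our Work

We prove the following.

**Main Theorem.** *Fix $k\ge2$.*

1. *There is an $\varepsilon>0$ such that approximating uniform $k$-UFP within a factor $1-\varepsilon$ is NP-hard. For every fixed $\beta>0$, this remains true when $L\le 2^{n^\beta}$.*
2. *$k$-UFP has a quasi-PTAS on instances with $L\le2^{\mathrm{polylog}(n)}$, uniform or not.*

Thus the theorem of [6] for lines holds for any fixed number of copies. Its hypothesis on $L$ can be dropped for one copy, but not for two, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}(n)})$. Under the same assumption, the second part shows that any proof of the first part must use very large numbers. The constant $\varepsilon$ is small, and we do not estimate it.

**Our Techniques and Comparison with Earlier Work:** The algorithm of [6] compresses the demands crossing an edge into a short description for each of polylogarithmically many classes. Our instances have polynomially many scales of requirements, in the spirit of the integrality gap examples of [11]. A demand with a much smaller requirement can pass underneath a constraint on larger demands without affecting it. This lets us run many independent wires through one edge.

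The wires cannot be connected arbitrarily, because they have to respect the order of the scales. We show that two lines can simulate any constant number of *increasing* maps. We therefore need APX-hardness on graphs built from such maps. Routing an arbitrary graph through a switching network does not suffice, since it loses a logarithmic factor in the gap.

Instead we construct a PCP in which every query shifts each digit of a random address by an amount that depends only on the earlier digits. Its algebraic components and its composition scheme are standard [4, 5, 8, 9]. What has to be arranged is the form of the queries. Such shifts would be increasing if digits did not wrap around, and we remove the wrap-around by passing to a large box of integers. The monotone expanders of Bourgain and Yehudayoff [10] then make the number of maps constant.

This last step is the expander replacement of [19]. Dvir and Wigderson [15] observed that replacement products preserve monotonicity. PCPs on other structured graphs appear in [13], and our passage from many maps to two resembles the two-queue subdivisions of [14].

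Section 2 collects definitions and tools. Sections 3 and 4 prove the lower bound, Section 5 gives the algorithm, and Section 6 lists open questions.

## 2. PRELIMINARIES

A partial map $\psi$ between ordered sets is *increasing* if $u<v$ implies $\psi(u)<\psi(v)$ whenever both values are defined. Products of ordered sets are ordered lexicographically. The distance between two functions is the fraction of arguments on which they differ. Circuits consist of NAND gates, and the size of a circuit is its number of wires, including inputs. The independence number of $G$ is $\alpha(G)$.

**Definition 2.1.** A graph on $[N]$ is *$\Delta$-monotone* if it is presented by increasing partial maps $\psi_1,\dots,\psi_\Delta$ without fixed points, its edges being the pairs $\{u,\psi_i(u)\}$.

**Definition 2.2.** Let $V=\mathbb Z_{p_1}\times\dots\times\mathbb Z_{p_D}$, and call the coordinates *digits*. A map $\pi:V\to V$ is *triangular* if, for each $i$, the difference $\pi(v)_i-v_i$ depends only on $v_1,\dots,v_{i-1}$.

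A *triangular system* consists of the following:

- a set $V$ of variables as above, which take labels in $\{0,1\}^K$;
- a finite set $\Theta$ of *seeds*;
- for each seed $\theta$, triangular maps $\pi_{\theta,0},\dots,\pi_{\theta,q}$, where $\pi_{\theta,0}$ is the identity;
- for each pair $(\theta,v)$, a *test*, which applies a circuit $C_{\theta,v}$ to the labels of $\pi_{\theta,0}(v),\dots,\pi_{\theta,q}(v)$.

The *error* of the system is the least fraction of tests failed by any labeling. Systems are always written out in full.

We use two published theorems.

**Fact 2.3** (Bourgain and Yehudayoff [10]). *There are constants $c>0$ and $d_0$ with the following property. For every sufficiently large $T$, one can construct in time $\mathrm{poly}(T)$ increasing partial maps $\varphi_1,\dots,\varphi_{d_0}$ on $[T]$ such that $|\bigcup_i\varphi_i(A)|\ge(1+c)|A|$ whenever $|A|\le T/2$.*

**Fact 2.4** (Low-degree test [4]). *There are constants $\delta_0>0$ and $c_0$ with the following property. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge c_0d^3$, and let $f:\mathbb F^M\to\mathbb F$. For $x,y\in\mathbb F^M$, let $g_{y,x}$ be a univariate polynomial of degree at most $d$. If*
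$$\Pr_{x,y,t}[g_{y,x}(t)\ne f(x+ty)]\le\delta\le\delta_0,$$
*then $f$ is within distance $2\delta$ of a polynomial of total degree at most $d$.*

Put $\delta_1=\min\{\delta_0,1/100\}$. We need a version of Fact 2.4 for vectors.

**Corollary 2.5.** *Suppose also that $|\mathbb F|=p\ge10d$ is prime and $\delta\le\delta_1$. Then Fact 2.4 holds for $f$ and $g_{y,x}$ with values in $\mathbb F^r$, with $4\delta$ in place of $2\delta$.*

**Proof.** For each $\lambda\in\mathbb F^r$, the function $\lambda\cdot f$ is within $2\delta$ of a polynomial $P_\lambda$ of degree at most $d$. The polynomials $P_{\lambda+\lambda'}$ and $P_\lambda+P_{\lambda'}$ agree on a fraction at least $1-6\delta>d/p$ of all points, so they are equal. Hence $P_\lambda=\lambda\cdot P$ for a single polynomial map $P$. Averaging over $\lambda$ gives $(1-1/p)\Pr[f\ne P]\le2\delta$. ∎

## 3. TWO LEMMAS ABOUT TRIANGULAR SYSTEMS

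The first lemma is a PCP theorem for triangular systems. The second converts such systems into monotone graphs. The conversion costs a factor $(2D)^D$ in size, which is why we keep track of the number of digits.

**Lemma 3.1.** *There are constants $q$ and $\gamma_0>0$, and a polynomial time algorithm, that turn a circuit of size $\nu$ into a triangular system with one-bit labels, $q+1$ queries per test and $O(\log\nu/\log\log\nu)$ digits. The error is $0$ if the circuit is satisfiable, and at least $\gamma_0$ otherwise.*

**Proof.** We define inner verifiers, show that they compose, and construct two of them.

Consider circuits $C$ of size at most $s$ with $q+1$ inputs of $K$ bits each, where $q$ is any constant. An *inner verifier* assigns to each such $C$ a triangular system $T_C$. The seed set $\Omega$, the variable set $Z$, the label length and the number of queries do not depend on $C$. Besides its verdict, each test produces $q+1$ output symbols. A labeling of $Z$ thus defines functions $\mathrm{out}_0,\dots,\mathrm{out}_q$ on $\Omega\times Z$.

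The verifier comes with a set $\mathcal C$ of functions on $\Omega\times Z$, called *codewords*, at pairwise distance at least $1/2$. It also has maps $\mathrm{Enc}:\{0,1\}^K\to\mathcal C$ and $\mathrm{Dec}:\mathcal C\to\{0,1\}^K$. None of these depends on $C$. We require two properties.

- **(I1)** If $C(w_0,\dots,w_q)=1$, then some labeling passes all tests of $T_C$ and has $\mathrm{out}_j=\mathrm{Enc}(w_j)$ for all $j$.
- **(I2)** If a labeling fails at most a $\delta_1$ fraction of the tests of $T_C$, then each $\mathrm{out}_j$ is within $1/10$ of a codeword $c_j$, and $C(\mathrm{Dec}\,c_0,\dots,\mathrm{Dec}\,c_q)=1$.

**Step 1: Composition.** Take a triangular system and an inner verifier for its circuits. Identify $\Theta$ with $\mathbb Z_{|\Theta|}$, regarded as a single digit. The new system has variable set $\Theta\times V\times Z$ and seed set $\Theta\times\Omega$. We view a labeling as a collection of *tables*, one labeling of $Z$ for each pair $(\theta,v)$. The table of $(\theta,v)$ is always examined using $T_{C_{\theta,v}}$.

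The test with seed $(\theta',\omega)$ at the variable $(\theta,v,z)$ runs the inner test $(\omega,z)$ on the table of $(\theta,v)$. For $j=0,\dots,q$, it also runs that inner test on the table of $(\theta+\theta',\pi_{\theta,j}(v))$. It accepts if the first run accepts and, for each $j$, output $j$ of the first run equals output $0$ of the run for $j$.

There are $O(1)$ queries. Each shifts $\theta$ by a constant. It shifts a digit of $v$ by a function of $\theta$ and the earlier digits of $v$. It shifts a digit of $z$ by a function of $\theta$, $v$ and the earlier digits of $z$. So the new system is triangular. By (I1), error $0$ is preserved.

Now suppose that a labeling fails a $\delta$ fraction of the new tests. For each $\theta^*\in\Theta$, define a labeling $w_{\theta^*}$ of $V$: take $\mathrm{out}_0$ of the table of $(\theta^*,v)$, choose a nearest codeword, and apply Dec.

Call $(\theta,v,\theta')$ *good* if at most a $\delta_1$ fraction of the pairs $(\omega,z)$ lead to rejection. For a good triple, (I2) gives codewords $c_j$ for the table of $(\theta,v)$. The function $\mathrm{out}_0$ of the table of $(\theta+\theta',\pi_{\theta,j}(v))$ is within $1/10+\delta_1<1/4$ of $c_j$, so $c_j$ is its unique nearest codeword. Therefore $w_{\theta+\theta'}$ passes the old test $(\theta,v)$.

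All but a $\delta/\delta_1$ fraction of the triples are good, and $\theta+\theta'$ is uniform and independent of $(\theta,v)$. Hence the old error is at most $\delta/\delta_1$. Composition thus reduces the error by at most a constant factor.

**Step 2: An inner verifier of polynomial size.** Assume that $s$ is large, and put
$$h=\lceil\log_2 s\rceil,\qquad \ell=\lceil\log s/\log h\rceil,\qquad M=3\ell,\qquad d=5\ell h.$$
Let $\mathbb F$ have prime order $p=\Theta(d^3)$, large enough for Corollary 2.5, and let $H=\{0,\dots,h-1\}\subseteq\mathbb F$. Name the wires of $C$ by distinct elements of $H^\ell$. Separately, and independently of $C$, do the same for the bit positions $1,\dots,K$. Write a point of $\mathbb F^M$ in three blocks, as $x=(x^1,x^2,x^3)$.

Consider polynomials $W_1,W_2,W_3,A_0,\dots,A_q$. We say that $W_b$ *belongs to* block $b$, and that each $A_j$ belongs to block 1. Impose the following equations on $H^M$:
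$$
\begin{gathered}
W_1(W_1-1)=0,\qquad \chi_{\rm eq}(W_1-W_2)=0,\qquad \chi_{\rm eq}(W_1-W_3)=0,\\
\chi_{\rm gate}(W_3-1+W_1W_2)=0,\qquad \chi_{\rm out}(W_1-1)=0,\\
\chi_j(A_j-W_2)=0\quad(0\le j\le q).
\end{gathered}\tag{3.1}
$$
Each $\chi$ has degree less than $h$ in each variable, and on $H^M$ it is the indicator of a condition:

- for $\chi_{\rm eq}$, that $x^1=x^2=x^3$;
- for $\chi_{\rm gate}$, that $x^3$ is the output of a gate with inputs $x^1,x^2$;
- for $\chi_{\rm out}$, that $x^1$ is the output wire;
- for $\chi_j$, that $x^2$ is the wire carrying bit $x^1$ of input $j$.

Suppose that each polynomial depends only on its own block. Then (3.1) says that the $W_b$ describe one accepting computation of $C$, whose $j$th input can be read from $A_j$.

Conversely, take an accepting computation. Interpolate its wire values and inputs with degree less than $h$ in each variable, using the value $0$ at unused names. Every left side $E$ in (3.1) then has degree at most $d$ and vanishes on $H^M$. Let $\zeta(u)=\prod_{a\in H}(u-a)$. Dividing successively by $\zeta(x_1),\dots,\zeta(x_M)$, as in [1, 8], gives
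$$E(x)=\sum_{i=1}^M\zeta(x_i)\,Q_{E,i}(x),\qquad \deg Q_{E,i}\le d.\tag{3.2}$$
Collect all the polynomials $W_b$, $A_j$ and $Q_{E,i}$ into one map $P:\mathbb F^M\to\mathbb F^r$, where $r=O(M)$.

The variables of $T_C$ are the pairs $(y,x)\in\mathbb F^M\times\mathbb F^M$, with the digits of $y$ first. A label is an $r$-tuple $g_{y,x}$ of univariate polynomials of degree at most $d$, with coefficients read modulo $p$. The intended label is $t\mapsto P(x+ty)$.

A seed is a triple $(t,y',z)\in\mathbb F\times\mathbb F^M\times\mathbb F^M$. Let $z^{(b)}$ be $z$ with block $b$ set to zero. The test checks that:

- (a) $g_{y,x}(t)=g_{y+y',\,x+ty}(0)$;
- (b) for $b=1,2,3$, the tuples $g_{y,x}(0)$ and $g_{y,\,x+z^{(b)}}(0)$ agree in the components belonging to block $b$;
- (c) the values in $g_{y,x}(0)$ satisfy all equations (3.2) at $x$.

All queries are triangular. Output $j$ is the $A_j$ component of $g_{y,x}(0)$. The codewords are the polynomials in $x$ of degree at most $d$, viewed as functions on $\Omega\times Z$. Enc is the interpolation described above. Bit $i$ of $\mathrm{Dec}(A)$ is $1$ exactly when $A(i,0,0)=1$. The intended labeling proves (I1).

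For (I2), suppose that a fraction $\delta\le\delta_1$ of the tests fail. In (a), the vector $y+y'$ is uniform and independent of $(y,x,t)$. So for some fixed $y''$, the function $f(x)=g_{y'',x}(0)$ satisfies
$$\Pr[g_{y,x}(t)\ne f(x+ty)]\le\delta.$$
By Corollary 2.5, $f$ is within $4\delta$ of a polynomial map $P$ of degree at most $d$. Hence $\Pr[g_{y,x}(t)\ne P(x+ty)]\le5\delta$. Distinct univariate polynomials of degree at most $d$ differ at more than half of all $t$. It follows that $g_{y,x}(0)=P(x)$ for all but a $10\delta$ fraction of the pairs $(y,x)$. In particular, $\mathrm{out}_j$ is within $1/10$ of the $A_j$ component of $P$.

Substituting $P$ for the labels, check (b) holds with probability at least $1-21\delta$ and check (c) with probability at least $1-11\delta$. Both are systems of polynomial equations of degree at most $3d$, and $3d/p\le3/10$. By the Schwartz–Zippel lemma, they hold identically. By (b), the components $W_b$ and $A_j$ of $P$ depend only on their own blocks. By (c), they satisfy (3.1) on $H^M$. This proves (I2).

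This verifier has $O(\log s/\log\log s)$ digits, and $|\Omega|,|Z|\le p^{2M+1}=\mathrm{poly}(s)$. Its labels and circuits have size $\mathrm{polylog}(s)$, since the values $\chi(x)$ can be built into each test.

**Step 3: An inner verifier with one-bit labels.** Work over $\mathbb F_2$. Pad $C$ to exactly $s$ wires, and let $w\in\mathbb F_2^s$ list the wire values. The gates and the output condition form at most $s$ linear equations $\langle E_i,W\rangle=b_i$ in the matrix $W=ww^{\mathsf T}$.

The variables are the matrices $B\in\mathbb F_2^{s\times s}$, and the intended labeling is $F(B)=\langle B,W\rangle$. Write $\partial_A=F(B+A)+F(B)$. A seed consists of matrices $A,A'$, vectors $u,u',\lambda\in\mathbb F_2^s$ and a vector $\xi\in\mathbb F_2^K$. The test at $B$ checks that:

- (a) $F(B)+F(B+A)+F(B+A')+F(B+A+A')=0$;
- (b) $\partial_{\mathrm{diag}(u)}\,\partial_{\mathrm{diag}(u')}=\partial_{uu'^{\mathsf T}}$;
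- (c) $\partial_{\sum_i\lambda_iE_i}=\sum_i\lambda_ib_i$.

Output $j$ is $\partial_X$, where $X$ is the diagonal matrix with $\xi$ on the wires of input $j$ and zeros elsewhere. Every query is a translation, so it is triangular. The codewords are the linear functions of $\xi$, with the evident Enc and Dec. Property (I1) is immediate.

Suppose that a fraction $\delta\le\delta_1$ of the tests fail. By (a), the fourth powers of the Fourier coefficients of $(-1)^F$ sum to at least $1-2\delta$. Their squares sum to $1$, so some coefficient has absolute value at least $1-2\delta$. Thus $F$ is within $\delta$ of an affine function, with linear part $\langle\cdot,W\rangle$ say. For every fixed $A$, we then have $\partial_A=\langle A,W\rangle$ except with probability $2\delta$ over $B$.

Let $w$ be the diagonal of $W$. By (b), $u^{\mathsf T}(W-ww^{\mathsf T})u'=0$ with probability at least $1-7\delta>3/4$. This forces $W=ww^{\mathsf T}$. By (c), a random combination of the equations holds with probability at least $1-3\delta>1/2$, so all of them hold. Hence $w$ is an accepting computation, and each $\mathrm{out}_j$ is within $2\delta$ of the encoding of its $j$th input. This proves (I2).

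This verifier has $s^2$ digits, and $|\Omega|,|Z|\le 2^{O(s^2)}$.

**Step 4: Assembly.** Regard the given circuit as a triangular system with one variable and one test. Its error is $0$ or $1$. Compose twice with the verifier of Step 2. The circuit size falls first to $\mathrm{polylog}(\nu)$ and then to $\mathrm{poly}(\log\log\nu)$. Finally, compose with the verifier of Step 3.

The resulting system has polynomial size and can be written out in polynomial time. Its number of digits is $O(\log\nu/\log\log\nu)+\mathrm{poly}(\log\log\nu)$. Its error is $0$ in the satisfiable case, and at least $\gamma_0=\delta_1^3$ otherwise. ∎

**Lemma 3.2.** *There are constants $\Delta$ and $\gamma>0$ for which the following is NP-hard. Given a $\Delta$-monotone graph $G$ on $[N]$ and an integer $a$, distinguish $\alpha(G)\ge a$ from $\alpha(G)\le a-\gamma N$.*

**Proof.** Start from the system of Lemma 3.1, with $V=\prod_{i=1}^D\mathbb Z_{p_i}$.

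*Removing wrap-around.* Define two boxes of integer points,
$$X=\prod_i\{0,\dots,2Dp_i-1\},\qquad Y=\prod_i\{0,\dots,p_i-1\}.$$
We have $|X|=(2D)^D|V|$, which is polynomial. For an integer point $x$, let $\bar x\in V$ be its digitwise residue. A *window* is a translate of $Y$ contained in $X$. Each window contains exactly one representative of every element of $V$. The number of windows is at least $(1-\frac1{2D})^D|X|\ge|X|/2$.

A *type* is a pair $\tau=(\theta,u)\in\mathcal T:=\Theta\times Y$. Order the types arbitrarily. Call $(\tau,x)\in\mathcal T\times X$ *valid* if $x-u+Y$ is a window. In that case, let $\hat\pi_{\tau,j}(x)$ be the representative of $\pi_{\theta,j}(\bar x)$ in this window. Its coordinates satisfy
$$\hat\pi_{\tau,j}(x)_i-x_i=\Big(\big(u_i+\pi_{\theta,j}(\bar x)_i-\bar x_i\big)\bmod p_i\Big)-u_i .$$
For fixed $\tau$, the right side depends only on $x_1,\dots,x_{i-1}$. Hence $\hat\pi_{\tau,j}$ is increasing.

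Give each valid pair $(\tau,x)$ the test that applies $C_{\theta,\bar x}$ to the labels of the points $\hat\pi_{\tau,j}(x)$, for $0\le j\le q$. The tests belonging to any one window form a copy of the original system. Put $N_0=|\mathcal T||X|$. There are at least $N_0/2$ tests. In the satisfiable case, labeling each $x$ like $\bar x$ passes all of them. Otherwise every labeling of $X$ fails at least $\gamma_0N_0/2$ of them.

*Making the number of maps constant.* Introduce a Boolean variable for each element of $\mathcal T\times X$. The test of $(\tau,x)$ now reads the variables $(\tau,\hat\pi_{\tau,j}(x))$. Apply Fact 2.3 to $\mathcal T$. For each map $\varphi_i$, add the constraints that the variables $(\tau,x)$ and $(\varphi_i(\tau),x)$ are equal.

This gives $d_0+1$ families of constraints, each indexed by a subset of $\mathcal T\times X$. Within a family, the $j$th variable of a constraint is an increasing function of its index. In the satisfiable case all constraints can be met.

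In the other case, fix any assignment. Label each $x\in X$ by the majority value of the variables $(\tau,x)$, and let $b$ be the total number of variables that disagree with their majority. By expansion, at least $cb$ equalities fail. Each variable is read by at most $q+1$ tests, so at least $\gamma_0N_0/2-(q+1)b$ tests fail. Whatever the value of $b$, the number of failed constraints is $\Omega(N_0)$.

*Passing to a graph.* Use the construction of [16]. There is a vertex for each constraint and each satisfying assignment to its variables. Two vertices are adjacent if they give some variable different values. Then $\alpha(G)$ is the largest number of constraints that can be met together, and $G$ has $N=O(N_0)$ vertices. Let $a$ be the number of constraints.

Order the vertices by family, then by assignment (written as a tuple of bits), and then by index. Fix a family, an assignment and a query position. Fix a second such triple, whose bit at its position differs from that of the first. Sharing the variable at these two positions defines an increasing partial map from the first group of vertices to the second. It has no fixed points. There are $O(1)$ such maps, and together they give exactly the edges of $G$. ∎

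## 4. THE FINAL REDUCTION

Let $G$ be a $\Delta$-monotone graph on $[N]$, with maps $\psi_1,\dots,\psi_\Delta$. We build a uniform instance of 2-UFP whose optimum is $\alpha(G)$ plus a known quantity of order $N$.

In outline, each vertex of $G$ is represented by several long demands, which go on line 1 if the vertex is chosen and on line 2 otherwise. Pairs of one-edge demands reward the solution for keeping these choices consistent and independent.

**Nodes.** Create a *column node* $(i,v)$ for every $0\le i\le\Delta$ and $v\in[N]$, in lexicographic order. Its *owner* is $v$. Whenever $\psi_{i+1}(u)=v$, insert a *guard node* immediately before $(i,v)$, with owner $u$. Number all nodes $1,\dots,R$ in the resulting order. Thus $R\le(2\Delta+1)N$.

Define two partial maps on the nodes:

- $f$ sends $(i,v)$ to $(i+1,v)$, for $i<\Delta$;
- $g$ sends the guard before $(i,\psi_{i+1}(u))$ to $(i+1,u)$.

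Both maps are increasing, preserve owners, and send a node to a later node. Their domains are disjoint.

**Chords.** The path has a central edge. On each side of it lie *zones* $1,\dots,R$, numbered outward, whose edges are specified below. A demand with *reach* $(l,r)$ spans the central edge, the left zones $1,\dots,l$ and the right zones $1,\dots,r$. We create the following demands of profit 1, called *chords*.

| Chord | Exists for | Reach | Requirement |
|---|---|---|---|
| $C_a$ | every node $a$ | $(a,a)$ | $2\cdot4^{R-a}$ |
| $A_a$ | $a\in\operatorname{dom}f$ | $(a,f(a))$ | $4^{R-a}$ |
| $B_a$ | $a\in\operatorname{dom}g$ | $(g(a),a)$ | $4^{R-a}$ |

The requirements are distinct powers of two, so each exceeds the sum of all smaller ones. Their total is less than $S:=4^R$.

Every edge of both lines has capacity $5S$. One further demand, the *marker*, spans the whole path and has requirement $2S$. In a solution containing the marker, we call the line that carries it line 2.

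**Gates.** A *gate* with thresholds $\sigma_1,\sigma_2\in[0,S]$ is an edge together with two demands of profit 1 that span only this edge. Their requirements are $5S-\sigma_1$ and $3S-\sigma_2$. The gate is *won* if both demands are selected.

**Lemma 4.1.** *Suppose that the marker is on line 2. At a won gate, the chords on line $i$ have load at most $\sigma_i$, for $i=1,2$. Conversely, any placement of chords can be extended by one demand of every gate, and by both demands of every gate at which these two bounds hold.*

**Proof.** The first demand cannot share a line with the marker, and the two demands cannot share a line with each other. So at a won gate the first is on line 1 and the second is on line 2. They leave exactly $\sigma_1$ and $\sigma_2$ for the chords. If the bounds hold, this placement is feasible. If they do not, put only the second demand on line 1, where it leaves at least $2S$. The marker and all the chords fit together on any edge. ∎

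We describe thresholds by conditions on chords:

- "not $X$" stands for the threshold $\rho(X)-1$;
- "not both $X,Y$" stands for $\rho(X)+\rho(Y)-1$;
- a dash stands for $S$.

The zones consist of the edges of the following gates, in any order within a zone.

| Gate | Exists for | Zone | Line 1 | Line 2 |
|---|---|---|---|---|
| F1 | $b=f(a)$ | left $a$ | not both $C_a,A_a$ | – |
| F2 | $b=f(a)$ | right $b$ | – | not $A_a$ |
| F3 | $b=f(a)$ | right $b$ | not $A_a$ | not $C_b$ |
| G1 | $b=g(a)$ | right $a$ | – | not both $C_a,B_a$ |
| G2 | $b=g(a)$ | left $b$ | not $B_a$ | – |
| G3 | $b=g(a)$ | left $b$ | not $C_b$ | not $B_a$ |
| Conflict | guard $a$ | left $a$ | not both $C_a,C_{a+1}$ | – |
| Reward | $a=(0,v)$ | right $a$ | – | not $C_a$ |

Every chord named in a row spans that gate. So, by Lemma 4.1, a won gate satisfies its stated conditions. The next lemma gives a converse for the solutions we intend.

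**Lemma 4.2.** *Suppose that no $A$-chord is on line 2 and no $B$-chord is on line 1. If the conditions of a gate hold, then so do its two load bounds.*

**Proof.** It suffices to check that every other chord spanning the gate on the line in question is smaller than all chords named in the condition. The other chords then sum to less than the smallest named one, and the bound follows.

On line 1, left zone $a$ is spanned only by chords $C_{a'}$ and $A_{a'}$ with $a'\ge a$. In decreasing order these are $C_a$, then $A_a$ if it exists, then $C_{a+1}$, and so on. A guard has no $A$-chord. This settles F1 and Conflict. Applied to left zone $b>a$, it also settles G2 and the line 1 condition of G3.

On line 1, right zone $b=f(a)$ is spanned only by chords $C_{a'}$ with $a'\ge b$ and chords $A_{a'}$ with $f(a')\ge b$. Since $f$ is increasing, the latter have $a'\ge a$. So $A_a$ is the largest of all these chords, which settles the line 1 condition of F3.

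Now exchange left with right, line 1 with line 2, $A$ with $B$, and $f$ with $g$. The same arguments settle G1, Reward, F2, and the line 2 conditions of F3 and G3. ∎

Let $\Gamma$ be the number of gates, and let $P$ be the number of demands other than the marker. Give the marker profit $P$, and put
$$W=P+\Gamma+R+3|\operatorname{dom}f|+4|\operatorname{dom}g|=O(\Delta N).$$

**Theorem 4.3.** *The optimum of this instance is $W+\alpha(G)$.*

**Proof.** Let $I$ be an independent set. Put the marker on line 2. Put $C_a$ on line 1 if the owner of $a$ is in $I$, and on line 2 otherwise. Select $A_a$, on line 1, exactly when $C_a$ is on line 2. Select $B_a$, on line 2, exactly when $C_a$ is on line 1.

For each $a\in\operatorname{dom}f$, the conditions of F1 and F2 hold. Moreover, either $A_a$ is selected or the conditions of F3 hold, because $C_a$ and $C_{f(a)}$ are on the same line. The symmetric statement holds for $a\in\operatorname{dom}g$. Every Conflict condition holds, because a guard and its successor have adjacent owners. The Reward condition holds for each $v\in I$. Lemmas 4.1 and 4.2 now give a solution of profit $W+|I|$.

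For the converse, a solution without the marker has profit at most $P\le W$. So consider a solution with the marker. Each gate contributes at most 1 unless it is won, in which case it contributes 2. Count one *point* for each selected chord and each won gate. The profit is then at most $P+\Gamma$ plus the number of points.

Group the possible points, other than those of the Reward gates, into *units*:

- each chord $C_a$, with target 1;
- each Conflict gate, with target 1;
- for $a\in\operatorname{dom}f$, the chord $A_a$ with its gates F1, F2, F3, with target 3;
- for $a\in\operatorname{dom}g$, the chord $B_a$ with its gates G1, G2, G3, with target 3.

Each unit is assigned to the owner of its node $a$.

Consider a unit of the third kind, with $b=f(a)$. If F3 is won, then $A_a$ is not on line 1. It is not on line 2 either, because $\rho(A_a)>\rho(C_b)$. So the unit scores at most 3. If it scores 3, then F1 and F2 are won, and one of two cases occurs:

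- $A_a$ is selected. By F2 it is on line 1, so by F1 the chord $C_a$ is not on line 1.
- F3 is won. Then $C_b$ is not on line 2.

Hence, if the unit meets its target and both $C$-chords are selected,
$$C_a\text{ on line 1}\ \Longrightarrow\ C_{f(a)}\text{ on line 1}.\tag{4.1}$$
By symmetry, a unit of the fourth kind scores at most 3. If it meets its target and both $C$-chords are selected, then
$$C_{g(a)}\text{ on line 1}\ \Longrightarrow\ C_a\text{ on line 1}.\tag{4.2}$$

Let $I$ be the set of vertices whose Reward gate is won and all of whose units meet their targets. No unit exceeds its target. So the profit is at most $W$, plus the number of won Reward gates, minus the number of units that miss their targets. This is at most $W+|I|$.

Let $v\in I$. The chords $C_a$ of all nodes owned by $v$ are selected, and the Reward gate puts $C_{(0,v)}$ on line 1. By (4.1) and then (4.2), all these chords are on line 1.

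Suppose that $u$ and $v=\psi_{i+1}(u)$ both lie in $I$. Then the chords of $(i,v)$ and of the guard before it are both on line 1. So the Conflict gate of this guard is not won. That gate is assigned to $u$, which contradicts $u\in I$. Therefore $I$ is independent. ∎

**Theorem 4.4 (First Part of the Main Theorem).** *For every fixed $k\ge2$ there is an $\varepsilon>0$ such that approximating uniform $k$-UFP within $1-\varepsilon$ is NP-hard. For every fixed $\beta>0$, this holds even when $L\le2^{n^\beta}$.*

**Proof.** The instance has $O(N)$ demands, and its numbers have $O(N)$ bits. By Lemma 3.2 and Theorem 4.3, it is NP-hard to distinguish optimum at least $W+a$ from optimum at most $W+a-\gamma N$. Since $W+a=O(N)$, this proves the first claim for $k=2$.

For larger $k$, add $k-2$ demands that span the whole path, each with requirement $5S$ and profit $P$. A solution omitting one of them or the marker earns at most $(k-1)P$. A solution containing all of them has exactly two lines left for the other demands. So the optimum increases by exactly $(k-2)P=O(N)$.

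Finally, place $t$ copies of the instance end to end. This multiplies both $n$ and the optimum by $t$, and leaves $L$ unchanged. A polynomially large $t$ ensures that $L\le2^{n^\beta}$. ∎

## 5. EXTENSION OF THE QUASI-PTAS TO SEVERAL LINES

We now show that the large numbers in Section 4 cannot be avoided, unless NP has quasi-polynomial time algorithms. The algorithm is the midpoint recursion of [6]. We replace its linear program by a bipartite matching, which also decides the line on which each demand goes.

Fix $0<\delta<1/12$. Discard demands that fit on no line. Then discard those with profit below $\delta w_{\max}/n$, losing at most a $\delta$ fraction of the optimum. After merging edges spanned by the same demands, keeping the least capacity on each line, the path has $O(n)$ edges.

Partition the demands into classes, within which requirements differ by a factor of at most $1+\delta$ and profits by a factor of at most 2. This takes $Q=O(\delta^{-1}\log(2L)\log(n/\delta))$ classes.

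A *slot* consists of a line, an interval and an integer size at most $L$. It loads the edges of its interval on that line by its size. A demand *fits* a slot if its interval is contained in the slot's interval and its requirement is at most the slot's size. A *template* is a multiset of at most $n$ slots, of which at most $9kQ/\delta^2$ are distinct.

**Lemma 5.1.** *Let $T^*$ be a set of demands that span a common edge $e^*$ and are assigned to lines. There is a template whose load is at most that of $T^*$ on every edge of every line, and into whose slots one can match demands of $T^*$ with total profit at least $(1-12\delta)w(T^*)$.*

**Proof.** Treat separately the set $T$ of demands of one class on one line, and let $t=|T|$. If $t<1/\delta$, give each demand a slot identical to itself.

Otherwise let $b=\lfloor\delta t\rfloor\ge\delta t/2$. Sort $T$ by left endpoint, leftmost first, and divide it into blocks of $b$ demands. Do the same by right endpoint, rightmost first. Discard the first three blocks of each order. This removes at most $6\delta t$ demands, and hence at most $12\delta\,w(T)$ profit.

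Give each remaining demand a slot. Its endpoints are the outermost endpoints of the demand's two blocks, and its size is the largest requirement in $T$. There are at most $(2/\delta+1)^2\le9/\delta^2$ distinct slots.

Suppose that $t_e$ demands of $T$ span an edge $e$, where $e$ is $e^*$ or lies to its left. They are the first $t_e$ demands in the left order. A slot spans $e$ only if its demand has rank greater than $3b$ and less than $t_e+b$ in that order. So at most $\max\{0,t_e-2b\}$ slots span $e$. Since $\delta t_e\le2b$, we have $(1+\delta)(t_e-2b)\le t_e$. Thus the slots load $e$ no more than $T$ does. Edges to the right are symmetric. ∎

**Theorem 5.2 (Second Part of the Main Theorem).** *For every fixed $k$, the problem $k$-UFP has a quasi-PTAS on instances with $L\le2^{\mathrm{polylog}(n)}$.*

**Proof.** A subproblem consists of a subpath, the demands contained in it, and residual capacities. If the subpath has no edges, return the empty solution. Otherwise let $e^*$ be its middle edge. For every template within the residual capacities, do the following.

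1. Compute a maximum profit matching of the demands spanning $e^*$ into slots that they fit.
2. Subtract the template's load from the capacities.
3. Recurse on the subpaths strictly to the left and to the right of $e^*$.

Return the best solution found. Every solution considered is feasible.

Apply Lemma 5.1 to the demands that span $e^*$ in an optimal solution of the subproblem. For the resulting template, the matching recovers at least a $1-12\delta$ fraction of their profit. The left and right parts of that optimal solution remain feasible for the two recursive calls. By induction, the algorithm recovers a $1-12\delta$ fraction of the subproblem's optimum. Including the preprocessing, the ratio is at least $1-13\delta$.

There are $(knL)^{O(kQ/\delta^2)}$ templates, and the recursion has depth $O(\log n)$. For fixed $k$ and $\delta$, the running time is therefore $2^{\mathrm{poly}(\log n,\log L)}$. ∎

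## 6. CONCLUDING REMARKS

The restriction on the numbers in [6] is removable for one line. For two identical lines it is necessary, unless NP has quasi-polynomial time algorithms. The hard instances are otherwise simple: every demand either crosses one common edge or spans a single edge.

Two questions remain. The first is the approximation threshold of uniform 2-UFP. Applying the PTAS of [17] to one line and then to the other gives a ratio arbitrarily close to $3/4$, while our lower bound only excludes ratios very close to 1. The second is whether 2-UFP has a PTAS when $L$ is polynomial. Theorem 5.2 makes APX-hardness unlikely in that case, but it does not give polynomial running time.
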